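# Large Deviations of SGD under the Polyak-Łojasiewicz Condition: Sharp Thresholds and Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jongeneel, Kuhn and Li bound the large deviations of stochastic gradient descent with step sizes $\eta/t$ under a Polyak-Łojasiewicz (PL) condition. Their rate function is the Legendre-Fenchel transform of a Hessian term plus a cubic remainder. We determine how far this result can be improved for smooth objectives with a global PL constant $\mu>1/(2\eta)$. Under their noise assumptions a large deviation principle need not exist, even for a quadratic. Under isotropic Gaussian noise it exists, and we identify it. For $C^3$ objectives with a unique minimizer, let $a$ be $\eta$ times the least eigenvalue of the Hessian there. A cubic remainder is guaranteed if and only if $a>2/3$. For Gaussian noise in dimension at least two, convexity of the rate function near the minimizer is guaranteed if and only if $a>1$. We also find the optimal failure exponent and show that every convex rate function can miss it by a factor of the order of the condition number.

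## 1. Introduction and related work.

Convergence proofs for policy gradient methods typically rest on smoothness and a Polyak-Łojasiewicz (PL) inequality. Jongeneel, Kuhn and Li (2023), henceforth JKL, use these two properties to bound the probability of rare failures. They note that their argument covers stochastic gradient descent (SGD) on general smooth PL objectives.

JKL state three results. First, the optimality gap after $t$ steps exceeds $\delta$ with probability at most $e^{1-t\delta/K}$ for a constant $K$ [JKL, Lem. 3]. Second, the limiting log-moment generating function (LMGF) of the iterates is at most a Hessian term plus a cubic remainder [JKL, Thm. 4]. Third, the Legendre-Fenchel transform of this bound yields a large deviation upper bound [JKL, Thm. 5]. We ask whether a matching lower bound exists, when the Hessian describes rare events, and what is lost by using a convex rate function. Earlier work falls into (i) *tail bounds for SGD* and (ii) *large deviations of stochastic recursions*.

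(i) High-probability bounds are known for strongly convex objectives (Harvey et al., 2019) and for PL objectives (Madden et al., 2020; Kar et al., 2026). Ou and Wang (2026) study the oracle complexity of PL problems at a given confidence, and Armacki et al. (2026) study tails of the gradient norm without convexity. An exactly optimal failure exponent was found by van Parys (2026) for nonsmooth convex problems, using steps that depend on the horizon and the accuracy.

(ii) The closest work besides JKL is Bajovic et al. (2023). They introduced the Hessian-plus-remainder bound for strongly convex objectives and proved it exact for quadratics with state-independent noise. Action functionals like ours go back to Freidlin and Wentzell (2012). They have been used for stochastic approximation on finite time windows (Dupuis and Kushner, 1989; Hult et al., 2025) and for constant-step SGD (Azizian et al., 2024). Fluctuations that originate in the first few steps are known for urns and other processes with memory, where they produce non-analytic LMGFs (Franchini, 2017; Jack and Harris, 2020). That mechanism also underlies our thresholds.

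Recall that $(\theta_t)_t$ satisfies a *large deviation principle* (LDP) with a lower semicontinuous *rate function* $I:\mathbb R^d\to[0,\infty]$ if, for all Borel sets $\Theta$,
$$
-\inf_{\mathring\Theta}I\le\liminf_{t\to\infty}\tfrac1t\log\mathbb P(\theta_t\in\Theta)\le\limsup_{t\to\infty}\tfrac1t\log\mathbb P(\theta_t\in\Theta)\le-\inf_{\overline\Theta}I. \tag{1}
$$

**Contributions.** We consider $L$-smooth objectives with a global PL constant $\mu>1/(2\eta)$. Our examples belong to this class and are not softmax value functions.

(i) Under the noise assumptions of JKL, no LDP need exist (Theorem 4). Under isotropic Gaussian noise one does (Theorem 5).

(ii) For $C^3$ objectives with a unique minimizer and Hessian $H$ there, we find two sharp thresholds in $a=\eta\lambda_{\min}(H)$ (Theorems 6 and 7). The counterexamples are strongly convex.

| Range | Worst-case LMGF remainder at small radius $r$ | Is $I$ always convex and locally determined near the minimizer? (Gaussian noise, $d\ge2$) |
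|---|---|---|
| $1/2<a<2/3$ | $r^{1/(1-a)}$ | no |
| $a=2/3$ | $r^3\log(1/r)$ | no |
| $2/3<a\le1$ | $r^3$ | no |
| $a>1$ | $r^3$ | yes |

(iii) Under $\sigma$-sub-Gaussian noise, SGD with $\eta=1/\mu$ has failure exponent at least $\mu\delta/\sigma^2$. This improves [JKL, Lem. 3] by a factor of order $dL/\mu$, and no algorithm does better in the worst case (Corollary 8). Convex rate functions cannot in general recover the factor $L/\mu$ (Corollary 9).

Section 2 fixes the setting and Section 3 collects three lemmas. Section 4 proves the main results. Section 5 draws the consequences for failure exponents.

## 2. Problem statement.

**Stochastic gradient descent.** Given an integer $t_0\ge1$ and a deterministic $\theta_{t_0}\in\mathbb R^d$, let
$$
\theta_t=\theta_{t-1}-\frac\eta t\big(\nabla f(\theta_{t-1})-Z_t\big),\qquad t>t_0. \tag{2}
$$
This is the recursion of JKL with a shifted index. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm of $L^2(0,1)$.

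**Assumption 1 (Smoothness and PL condition).** The gradient of $f$ is $L$-Lipschitz, $\inf f=0$, and $|\nabla f|^2\ge2\mu f$ on $\mathbb R^d$. Moreover, $\eta\mu>1/2$.

The constant called $\mu$ by JKL is our $2\mu$.

**Assumption 2 (Noise).** Given the past, the law of $Z_t$ depends only on the value of $\theta_{t-1}$. Its LMGF $\Lambda(\lambda;\theta)=\log\mathbb E[e^{\langle\lambda,Z_t\rangle}\mid\theta_{t-1}=\theta]$ satisfies
$$
\Lambda(\lambda;\theta)\le\tfrac12\sigma^2|\lambda|^2,\qquad|\Lambda(\lambda;\theta)-\Lambda(\lambda;\theta')|\le L_\Lambda|\lambda|^2|\theta-\theta'|.
$$

These are Assumptions 2–4 of JKL. They force $Z_t$ to be centred, so $\Lambda\ge0$. By *Gaussian noise* we mean independent $Z_t\sim N(0,\sigma^2I_d)$ with $\sigma>0$.

**The Hessian term.** Some results need a further assumption.

**Assumption 3 (Unique minimizer).** The objective is $C^3$ and its only minimizer is $0$.

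The PL condition then implies $f(\theta)\ge\frac\mu2|\theta|^2$ (Karimi et al., 2016, App. A). Hence $H=\nabla^2f(0)$ satisfies $a:=\eta\lambda_{\min}(H)>1/2$. Define
$$
\Psi_t(\lambda)=\tfrac1t\log\mathbb E\,e^{t\langle\lambda,\theta_t\rangle},\qquad\Psi_H(\lambda)=\int_0^1\Lambda\big(\eta\,s^{\eta H-I_d}\lambda;0\big)\,ds .
$$
In this notation, [JKL, Thm. 4] asserts that $\limsup_t\Psi_t(\lambda)\le\Psi_H(\lambda)+O(|\lambda|^3)$.

**The action.** For a path $x$ on $(0,1]$, write $\dot x(s)=s\,x'(s)$. Let $\mathcal X$ be the space of locally absolutely continuous paths with $\|\dot x\|<\infty$. Put
$$
A(x)=\frac{1}{2\sigma^2}\big\|\eta^{-1}\dot x+\nabla f(x)\big\|^2,\qquad I(\theta)=\inf_{x\in\mathcal X,\ x(1)=\theta}A(x),\qquad\beta=\frac{2\eta\mu-1}{\eta^2\mu\sigma^2}. \tag{3}
$$

**Normalization.** Replace $\theta_t$ by $\theta_t/(\eta\sigma)$, $Z_t$ by $Z_t/\sigma$, and $f$ by $f(\eta\sigma\,\cdot)/(\eta\sigma^2)$. This gives $\eta=\sigma=1$ and multiplies $L$, $\mu$ and $H$ by $\eta$. We use this normalization throughout Section 3 and in the proofs of Section 4. Then $\beta=2-1/\mu$, and we call $\zeta=\dot x+\nabla f(x)$ the *control* of $x$. Positive constants $c,C$ may change from line to line.

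## 3. Preliminaries.

The first lemma sharpens the moment recursion of Harvey et al. (2019) and Bajovic et al. (2023).

**Lemma 1 (Exponential moments).** *Under Assumptions 1 and 2, $\limsup_t\mathbb E\,e^{\nu tf(\theta_t)}<\infty$ for every $\nu\in(0,\beta)$. For sufficiently small $\nu>0$, the supremum over $t\ge t_0$ is finite as well.*

*Proof.* Following Hsu et al. (2012), write $e^{b|Z|^2/2}=\mathbb E_We^{\sqrt b\langle W,Z\rangle}$ with $W$ standard normal. For $0\le b<1$, this gives the conditional bound
$$
\mathbb E\,e^{\langle u,Z_t\rangle+b|Z_t|^2/2}\le(1-b)^{-d/2}e^{|u|^2/(2-2b)}. \tag{4}
$$
Since $f(\theta_t)\le C_t(1+\sum_{\ell\le t}|Z_\ell|^2)$, each $f(\theta_t)$ has some finite exponential moment. The second claim therefore follows from the first.

With $g=\nabla f(\theta_{t-1})$, smoothness gives
$$
tf(\theta_t)\le tf(\theta_{t-1})-\big(1-\tfrac L{2t}\big)|g|^2+\big(1-\tfrac Lt\big)\langle g,Z_t\rangle+\tfrac L{2t}|Z_t|^2 .
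$$
For $t\ge4L$ and $0\le\nu'\le\nu$, inequality (4) yields
$$
\mathbb E\big[e^{\nu'tf(\theta_t)}\mid\theta_{t-1}\big]\le e^{dL\nu'/t}\,e^{\nu'(tf(\theta_{t-1})-c_t|g|^2)},\qquad c_t=1-\frac L{2t}-\frac\nu{2(1-\nu L/t)} .
$$
As $c_t\to1-\nu/2>1/(2\mu)$, there are $\gamma\in(0,1]$ and $t_1\ge\max\{4L,t_0\}$ such that $c_t|g|^2\ge(1+\gamma)f(\theta_{t-1})$ for $t>t_1$.

Fix $T$ and take $\nu'=\nu_t:=\nu(t/T)^\gamma$. Bernoulli's inequality gives $\nu_t(t-1-\gamma)\le\nu_{t-1}(t-1)$, and $\sum_{t\le T}\nu_t/t\le\nu/\gamma$. Iterating,
$$
\mathbb E\,e^{\nu Tf(\theta_T)}\le e^{dL\nu/\gamma}\,\mathbb E\,e^{\nu_{t_1}t_1f(\theta_{t_1})}.
$$
The last expectation tends to $1$ as $T\to\infty$. ∎

Hardy's inequality gives $\|x-x(1)\|\le2\|\dot x\|$. Hence $A$ is finite and continuous on $\mathcal X$ for the norm $|x(1)|+\|\dot x\|$. Smooth paths that are constant near $s=0$ are dense among those with a given endpoint. For $0<\epsilon<1$ and an absolutely continuous path on $[\epsilon,1]$, define
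$$
A_\epsilon(x)=\beta\epsilon f(x(\epsilon))+\tfrac12\int_\epsilon^1|\zeta|^2ds .
$$

**Lemma 2 (Bounds on the action).** *Under Assumption 1,*
$$
\beta f(x(1))\le A_\epsilon(x),\qquad\int_\epsilon^1|\nabla f(x)|^2ds\le\frac{8A_\epsilon(x)}{\beta^2}, \tag{5}
$$
$$
I(x(1))\le\Big(1+\frac4{\beta^2\log(1/\epsilon)}\Big)A_\epsilon(x). \tag{6}
$$
*For $x\in\mathcal X$, (5) also holds with $\epsilon=0$ and $A_0=A$. The infimum in (3) is attained, $\sqrt{2I}$ is $L$-Lipschitz, and $\beta f\le I\le\frac12|\nabla f|^2$.*

*Proof.* By the PL condition,
$$
(sf(x))'=f-|\nabla f|^2+\langle\nabla f,\zeta\rangle\le-\tfrac\beta2|\nabla f|^2+\langle\nabla f,\zeta\rangle .
$$
The right side is at most $|\zeta|^2/(2\beta)$, and also at most $-\frac\beta4|\nabla f|^2+|\zeta|^2/\beta$. Integration gives (5). For $x\in\mathcal X$ the function $f(x)$ is integrable, so $\epsilon f(x(\epsilon))\to0$ along a sequence. This gives the case $\epsilon=0$, and hence $I\ge\beta f$.

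By (5), some $s\in[\epsilon,1]$ satisfies $s|\nabla f(x(s))|^2\le8A_\epsilon(x)/(\beta^2\log(1/\epsilon))$. Replacing the path by the constant $x(s)$ on $(0,s]$ proves (6).

Constant paths give $I\le\frac12|\nabla f|^2$. Translating a path by $v$ changes its control by at most $L|v|$, which gives the Lipschitz bound. By (5), a minimizing sequence is bounded in $\mathcal X$. A subsequence converges weakly and pointwise, so its controls converge weakly in $L^2$. The limit is a minimizer. ∎

**Lemma 3 (Optimal paths).** *Under Assumptions 1 and 3, let $x$ attain $I(x(1))$. Then*
$$
\dot x=\zeta-\nabla f(x),\qquad\dot\zeta=(\nabla^2f(x)-I_d)\zeta, \tag{7}
$$
$$
E(s):=\langle\nabla f(x(s)),\zeta(s)\rangle-\tfrac12|\zeta(s)|^2=\frac1{2s}\int_0^s|\zeta|^2, \tag{8}
$$
$$
\frac{\beta\mu}{2L}|x(s)|\le|\zeta(s)|\le2L|x(s)|. \tag{9}
$$
*If $x$ maximizes $\langle\lambda,x(1)\rangle-A(x)$ over $\mathcal X$, then also $\zeta(1)=\lambda$.*

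*Proof.* The first variation of $A$ in direction $v$ is $\int_0^1\langle\zeta,sv'+\nabla^2f(x)v\rangle ds$. This gives $(s\zeta)'=\nabla^2f(x)\zeta$, which is (7), and the boundary condition.

From (7) we get $(sE)'=\frac12|\zeta|^2$. Since $E$ is integrable, the limit of $sE(s)$ at $0$ must vanish. This proves (8).

The right side of (8) is the action of the path $u\mapsto x(su)$. Thus $E\ge\beta f(x)\ge\frac{\beta\mu}2|x|^2$. Together with $E\le L|x||\zeta|-\frac12|\zeta|^2$, this gives (9). ∎

## 4. Large deviations.

We first show that Assumptions 1–3 do not allow a matching lower bound, whatever the rate function. In the example, the noise cannot affect a certain angular coordinate, which advances like $\log t$.

**Theorem 4 (No LDP in general).** *Let $d=2$, $f(\theta)=\frac\mu2|\theta|^2$ and $\eta,\mu,\sigma>0$. There are a bounded noise satisfying Assumption 2 and a $\delta>0$ with the following property. For all large $t_0$ and all $\theta_{t_0}\ne0$ near the origin, each of*
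$$
\mathbb P\big(f(\theta_t)>8\delta\big)=0\qquad\text{and}\qquad\mathbb P\big(f(\theta_t)\ge9\delta\big)\ge2^{-t}
$$
*holds for infinitely many $t$. Consequently, no function $I$ satisfies (1).*

*Proof. Step 0, construction.* Identify $\mathbb R^2$ with $\mathbb C$, so that $\nabla f(\theta)=a\theta$. Put
$$
k(\theta)=|\theta|^2+(\operatorname{Im}\theta)^2,\qquad\tau(\theta)=\arg\theta-\log|\theta|\pmod{2\pi}.
$$
The level sets of $\tau$ are the integral curves of the field $(1+i)\theta$, and
$$
\langle\nabla k(\theta),(1+i)\theta\rangle=2k(\theta)+2\operatorname{Re}\theta\operatorname{Im}\theta\ge k(\theta). \tag{10}
$$
Hence $\theta=1$ is the only point with $k=1$ and $\tau=0$. By compactness, there is $\epsilon\in(0,1/2)$ such that $1-\epsilon\le k\le1$ and $|\tau|\le\epsilon$ imply $|\theta|^2\ge0.9$.

Let $b=4a/\epsilon$. With independent uniform signs $\xi_t$, set
$$
Z_t=\xi_tV(\theta_{t-1}),\qquad V(\theta)=b(1+i)(1-k(\theta))_+\,\theta .
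$$
Then $\Lambda(\lambda;\theta)=\log\cosh\langle\lambda,V(\theta)\rangle$. As $V$ is bounded and Lipschitz, Assumption 2 holds with $\sup|V|$ in place of $\sigma$. Replacing $V$ by $\rho V(\cdot/\rho)$ merely rescales the iterates and achieves any prescribed $\sigma$, so we work with $V$. Assume that $0<k(\theta_{t_0})\le1$ and $t_0\ge4b$.

*Step 1, two sure constraints.* The function $\sqrt k$ is a norm, and $k((1+i)\theta)\le4k(\theta)$. If $y=\sqrt{k(\theta_{t-1})}\le1$, then
$$
\sqrt{k(\theta_t)}\le y\big(1+\tfrac12(1-y^2)\big)\le1 .
$$
Thus $k(\theta_t)\le1$ for all $t$.

Next, $\theta_t/\theta_{t-1}=1+(-a+(1+i)u_t)/t$ with $u_t$ real and $|u_t|\le b$. Taking logarithms shows that $\tau$ increases by $a/t+O(t^{-2})$, whatever the sign $\xi_t$. For large $t_0$, therefore, $\tau(\theta_t)$ is surely within $\epsilon/2$ of
$$
\tau_t:=\tau(\theta_{t_0})+\sum_{\ell=t_0+1}^ta/\ell .
$$
This deterministic sequence visits every arc of the circle infinitely often.

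*Step 2, times at which failure is impossible.* Suppose $k(\theta)\le1$ and $|\theta|^2>0.8$. Then $\arg\theta$ is within $\pi/6$ of $\pi\mathbb Z$, so $\tau(\theta)$ is within $0.64$ of $\pi\mathbb Z$. By Step 1, $|\theta_t|^2>0.8$ is impossible whenever $\tau_t$ is within $\epsilon/2$ of $\pi/2$.

*Step 3, times at which it is possible.* All signs up to time $t$ equal $+1$ with probability at least $2^{-t}$. Along this trajectory, convexity of $k$ and (10) give, for $k_t=k(\theta_t)$,
$$
k_t\ge k_{t-1}\Big(1+\frac{b(1-k_{t-1})-2a}t\Big).
$$
The factor is at least $1+a/t$ when $k_{t-1}\le1-3\epsilon/4$, and at least $1-2a/t$ always. Hence $\liminf k_t\ge1-3\epsilon/4$. It follows that $|\theta_t|^2\ge0.9$ for all large $t$ at which $\tau_t$ is within $\epsilon/2$ of $0$.

Take $\delta=a/20$. The closed set $\{f\ge9\delta\}$ lies inside the open set $\{f>8\delta\}$, so (1) would give $-\log2\le-\infty$. ∎

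Gaussian noise removes this obstruction. The next result allows non-unique minimizers.

**Theorem 5 (Exact LDP).** *Under Assumption 1 and Gaussian noise, $(\theta_t)_t$ satisfies (1) with the function $I$ of (3), and*
$$
\beta f\le I\le\frac{|\nabla f|^2}{2\sigma^2}. \tag{11}
$$

For $\eta=1/\mu$, this places $2\sigma^2I$ between the two sides of the PL inequality.

*Proof.* The bounds (11) are in Lemma 2.

*Step 1, lower bound.* Let $O$ be open. Let $x$ be smooth and constant near $0$, with $x(1)\in O$. Put $x_\ell=x(\ell/t)$ and $e_\ell=\theta_\ell-x_\ell$. Let $\mathbb Q$ be the law under which $Z_\ell=m_\ell+W_\ell$, where the $W_\ell$ are independent standard normal vectors and
$$
m_\ell=\nabla f(\theta_{\ell-1})+\ell(x_\ell-x_{\ell-1})-e_{\ell-1}.
$$
Then $\ell e_\ell=(\ell-1)e_{\ell-1}+W_\ell$. So $\mathbb E_{\mathbb Q}|e_\ell|^2=O(1/\ell)$ and $\mathbb Q(\theta_t\in O)\to1$. Also $m_\ell=\zeta(\ell/t)+O(|e_{\ell-1}|+1/t)$, so
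$$
\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)=\tfrac12\sum_\ell\mathbb E_{\mathbb Q}|m_\ell|^2=tA(x)+o(t).
$$
The entropy inequality $\log\mathbb P(B)\ge-(\mathrm{KL}+\log2)/\mathbb Q(B)$ and the density of such paths give the lower bound.

*Step 2, an approximating path.* For the upper bound it suffices to show $\mathbb P(I(\theta_t)\ge u)\le e^{-ut+o(t)}$ for each $u>0$.

Fix $\epsilon,\rho\in(0,1)$ and split $[\epsilon,1]$ into $m$ intervals $(s_{j-1},s_j]$ of equal length $\Delta$. On the $j$th interval, let
$$
\zeta=\frac1{t\Delta}\sum_{ts_{j-1}<\ell\le ts_j}Z_\ell .
$$
Let $x$ solve $\dot x=\zeta-\nabla f(x)$ with $x(\epsilon)=\theta_{\lfloor\epsilon t\rfloor}$. Then $tA_\epsilon(x)$ is the sum of $\beta\epsilon tf(\theta_{\lfloor\epsilon t\rfloor})$ and an independent term $(\frac12+o(1))\chi^2_{md}$. By Lemma 1, $\mathbb E\,e^{\alpha tA_\epsilon(x)}$ is eventually bounded for each $\alpha<1$. Hence
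$$
\mathbb P(A_\epsilon(x)\ge v)\le e^{-vt+o(t)}\qquad\text{for all }v>0. \tag{12}
$$

*Step 3, comparison.* Let $G$ be the event that, within each of the $m$ blocks, all partial sums of the $Z_\ell$ have norm at most $\rho t$. A union bound gives $\mathbb P(G^c)\le e^{-m\rho^2t/(2d)+o(t)}$. Choose $m>2du/\rho^2$.

On $G$, the functions $t^{-1}\sum_{\epsilon t<\ell\le st}Z_\ell$ and $\int_\epsilon^s\zeta$ differ by at most $2\rho$. Summation by parts then gives, uniformly in $s$,
$$
\Big|\sum_{\epsilon t<\ell\le st}\frac{Z_\ell}\ell-\int_\epsilon^s\frac{\zeta(r)}r\,dr\Big|\le\frac{4\rho}\epsilon+o(1).
$$
On $\{A_\epsilon(x)\le u\}$, both $\zeta$ and $\nabla f(x)$ are bounded independently of $t$. So replacing $\int\nabla f(x)\,dr/r$ by its Riemann sum costs $o(1)$. On the intersection of the two events, Gronwall's inequality yields $|\theta_t-x(1)|\le C_\epsilon\rho+o(1)$, with $C_\epsilon$ independent of $m$ and $\rho$. By Lemma 2,
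$$
\sqrt{I(\theta_t)}\le\Big(1+\frac4{\beta^2\log(1/\epsilon)}\Big)^{1/2}\sqrt{A_\epsilon(x)}+LC_\epsilon\rho+o(1).
$$
Apply (12) and let $t\to\infty$, then $\rho\to0$, then $\epsilon\to0$. ∎

We return to general noise and find the accuracy of the Hessian term. Define
$$
\omega_a(r)=\begin{cases}r^{1/(1-a)},&1/2<a<2/3,\\ r^3\log(1/r),&a=2/3,\\ r^3,&a>2/3.\end{cases}
$$

**Theorem 6 (Sharp remainder).**

*(a) Under Assumptions 1–3, there is a constant $C$ such that, for all sufficiently small $\lambda\ne0$,*
$$
\limsup_{t\to\infty}|\Psi_t(\lambda)-\Psi_H(\lambda)|\le C\,\omega_a(|\lambda|).
$$

*(b) Let the noise be Gaussian. Let $H$ be any positive definite matrix with $a>1/2$, and let $e_1$ be a unit eigenvector for its least eigenvalue. Some strongly convex $C^\infty$ objective satisfies Assumptions 1 and 3, has Hessian $H$ at $0$, and obeys*
$$
\liminf_{t\to\infty}\Psi_t(re_1)\ge\Psi_H(re_1)+c\,\omega_a(r)\qquad\text{for all small }r>0.
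$$

The proof of [JKL, Thm. 4] uses $a>1$, while its step-size hypothesis allows $a$ close to $1/2$ when $d$ is large. As a statement about general PL objectives, the cubic bound extends to $a>2/3$ and no further.

*Proof.* For (a), we linearize as in Bajovic et al. (2023), tilt the noise, and control the error by Hölder's inequality with time-dependent weights. Let $r=|\lambda|$ and $\alpha=\min\{a,3/4\}$, so that $\omega_\alpha=\omega_a$. Constants do not depend on $r$ or $t$.

*Step 0, linearization.* Let $h(\theta)=\nabla f(\theta)-H\theta$, so $|h(\theta)|\le C\min\{|\theta|,|\theta|^2\}$. Put $p_\ell=\frac t\ell\prod_{j=\ell+1}^t(I_d-H/j)\lambda$. Unrolling (2) gives
$$
t\langle\lambda,\theta_t\rangle=t_0\langle p_{t_0},\theta_{t_0}\rangle+\sum_{\ell=t_0+1}^t\langle p_\ell,Z_\ell-h(\theta_{\ell-1})\rangle .
$$
We have $|p_\ell|\le CP_\ell$, where $P_\ell=P(\ell/t)$ and $P(s)=rs^{\alpha-1}$. In particular, the first term is $o(t)$. Also $p_{\lceil st\rceil}\to s^{H-I_d}\lambda$. Since $P^2$ is integrable, dominated convergence gives $t^{-1}\sum_\ell\Lambda(p_\ell;0)\to\Psi_H(\lambda)$.

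*Step 1, tilting.* Consider the martingale
$$
D_n=\exp\sum_{\ell=t_0+1}^n\big(\langle p_\ell,Z_\ell\rangle-\Lambda(p_\ell;\theta_{\ell-1})\big),
$$
and let $d\mathbb Q=D_t\,d\mathbb P$. Then $\Psi_t(\lambda)=\Psi_H(\lambda)+t^{-1}\log\mathbb E_{\mathbb Q}e^{\sum R_\ell}+o(1)$, where
$$
R_\ell=\Lambda(p_\ell;\theta_{\ell-1})-\Lambda(p_\ell;0)-\langle p_\ell,h(\theta_{\ell-1})\rangle .
$$
By Jensen's inequality, $|\log\mathbb E_{\mathbb Q}e^{\sum R_\ell}|\le\log\mathbb E_{\mathbb Q}e^{\sum|R_\ell|}$. With $y_\ell=|\theta_{\ell-1}|$, Assumption 2 gives
$$
|R_\ell|\le C_1\min\{P_\ell y_\ell^2+P_\ell^3,\ P_\ell y_\ell+P_\ell^2\}. \tag{13}
$$

By Lemma 1 and quadratic growth, $\sup_\ell\mathbb E\,e^{2c_1\ell y_\ell^2}<\infty$ for some $c_1>0$. Moreover, $\log\mathbb ED_{\ell-1}^2\le2\sum_{j<\ell}|p_j|^2\le C\ell P_\ell^2$. The Cauchy-Schwarz inequality yields
$$
\log\mathbb E_{\mathbb Q}\,e^{c_1\ell y_\ell^2}\le C(1+\ell P_\ell^2). \tag{14}
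$$

*Step 2, weights.* For a constant $\epsilon\in(0,1)$ and $r<\epsilon$, let $s_0=(r/\epsilon)^{1/(1-\alpha)}$, so that $P(s_0)=\epsilon$. Define
$$
\begin{aligned}
w(s)&=\epsilon(s/s_0)^{\alpha-1/2},& b(s)&=P(s)^2/w(s)&&\text{for }s<s_0,\\
w(s)&=(C_1/c_1)P(s),& b(s)&=P(s)^3&&\text{for }s\ge s_0 .
\end{aligned}
$$
Write $w_\ell=w(\ell/t)$ and $b_\ell=b(\ell/t)$. By (13) and Young's inequality, $|R_\ell|\le c_1w_\ell y_\ell^2+Cb_\ell$. Also $w_\ell P_\ell^2\le Cb_\ell$.

As $t\to\infty$, $\sum_\ell w_\ell/\ell\to\int_0^1w(s)\,ds/s\le C\epsilon$. Fix $\epsilon$ so that this is less than $1$. Hölder's inequality with exponents $\ell/w_\ell$, together with (14), gives
$$
\log\mathbb E_{\mathbb Q}e^{\sum|R_\ell|}\le C+C\sum_\ell b_\ell .
$$
Finally,
$$
\frac1t\sum_\ell b_\ell\ \to\ \frac{\epsilon s_0}{\alpha-1/2}+r^3\int_{s_0}^1s^{3\alpha-3}ds\ \le\ C\omega_\alpha(r).
$$
This proves (a).

*Step 3, sharpness.* Take $\chi\in C_c^\infty(\mathbb R)$ with $0\le\chi(y)\le|y|$ and $\chi(y)=y^2$ near $0$. Let
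$$
f(\theta)=\tfrac12\langle\theta,H\theta\rangle-\kappa\int_0^{\langle\theta,e_1\rangle}\chi(y)\,dy .
$$
For small $\kappa\in(0,2a-1)$, this function is strongly convex with modulus above $1/2$.

Put $p(s)=rs^{a-1}$ and $y=p/(2a-1)$. The path $x=ye_1$ has control $(p-\kappa\chi(y))e_1$, and $ry(1)=\|p\|^2=2\Psi_H(re_1)$. Since $\kappa\chi(y)\le p$, the lower bound of Theorem 5 gives
$$
\liminf_t\Psi_t(re_1)\ge ry(1)-A(x)\ge\Psi_H(re_1)+\frac\kappa2\int_0^1p\,\chi(y)\,ds .
$$
The last integral is at least $c\int_{\{p\le c\}}p^3\,ds$, which has order $\omega_a(r)$. ∎

For $a<1$, the path in Step 3 comes in from infinity however small $r$ is. Small deviations can therefore be influenced by distant parts of the objective. The next theorem shows that this influence can destroy convexity.

**Theorem 7 (Locality and convexity).** *Let the noise be Gaussian.*

*(a) Suppose Assumptions 1 and 3 hold and $a>1$. Then $I$ equals its convex envelope near $0$. If a second objective satisfies these assumptions and equals $f$ near $0$, the two rate functions agree near $0$.*

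*(b) Let $d\ge2$ and $R\ge1$, and let $H$ be any positive definite matrix with $1/2<a\le1$. There are strongly convex $C^\infty$ objectives $f_0$ and $f$ that satisfy Assumptions 1 and 3, have Hessian $H$ at $0$, and agree on the ball of radius $R$. Yet in every neighbourhood of $0$, the rate function of $f$ is non-convex and differs from that of $f_0$. If $a<1$, then $f_0$ is quadratic.*

Part (b) uses a transverse instability of a symmetric path. Maier and Stein (1993) used this idea for exit problems of non-gradient diffusions.

*Proof of (a).* Let $B$ be a small ball about $0$ on which $\nabla^2f\succeq I_d$, and let $x$ be optimal for an endpoint $\theta$. By (7), $|\zeta|$ does not increase as $s$ decreases, as long as $x$ remains in $B$. By (9), $|x(s)|\le4L^2|\theta|/(\beta\mu)$ during that time. For small $\theta$, the path therefore never leaves $B$. So $I(\theta)$ is a minimum over paths in $B$, which proves the second claim.

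For paths in $B$, integration by parts gives
$$
A(x)=f(x(1))+\int_0^1\big(\tfrac12|\dot x|^2+U(x)\big)ds,\qquad U=\tfrac12|\nabla f|^2-f .
$$
Let $A_H$ and $U_H$ be the same objects for $f_H(\theta)=\frac12\langle\theta,H\theta\rangle$. By (5), the quadratic form $A_H$ satisfies $A_H(v)\ge c(|v(1)|^2+\|v\|^2)$. The functions $f-f_H$ and $U-U_H$ are $C^2$, with vanishing Hessians at $0$. If $B$ is small enough, $A$ is therefore convex on paths in $B$. Hence $I$ is convex on a smaller ball $B'$.

By (11), $c|\theta|^2\le I(\theta)\le C|\theta|^2$ everywhere. At points near $0$, the supporting affine functions of $I|_{B'}$ thus have small slopes and are nonpositive at $0$. So they lie below $I$ outside $B'$ as well. This proves the first claim. ∎

*Proof of (b). Step 0, construction.* Diagonalize $H$. Coordinates beyond the second are given quadratic terms and decouple, so assume $H=\operatorname{diag}(a,h)$ and write $\theta=(y,z)$. Define $g$ by $g(0)=g'(0)=0$ and
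$$
g''(y)=a\quad\text{if }a<1,\qquad g''(y)=1-\frac{y^2}{4(1+y^2)}\quad\text{if }a=1 .
$$
On $(0,\infty)$, the function $g''$ is nonincreasing and less than $1$. Also $\inf g''>1/2$.

Let $M\ge1$ be large, as specified in Step 2. Take a smooth $q$ supported in $[R,R+2+M^{-2}]$ that increases to $M$ on $[R,R+1]$, equals $M$ on $[R+1,R+2]$, and then decreases.

Take an even $\varphi\in C_c^\infty(\mathbb R)$ with $\varphi(z)=z^2/2$ near $0$, $|\varphi|,|\varphi'|\le\kappa$ and $\varphi''\ge-\kappa$. Such a function exists for every $\kappa>0$: multiply an even convex function of sufficiently small slope by a fixed cutoff. Set
$$
f_0(y,z)=g(y)+\tfrac h2z^2,\qquad f(y,z)=f_0(y,z)+q(y)\varphi(z).
$$
Given $M$, choose $\kappa$ so small that $f$ is strongly convex with modulus above $1/2$.

By (11), the function $ry-I(y,z)$ has maximizers for each $r>0$, and they tend to $0$ with $r$. We claim that for small $r$ none has $z=0$.

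Suppose one does, and let $x$ be an optimal path to it. Lemma 3 gives $\zeta(1)=(r,0)$. The system (7) preserves the subspace on which the second components of $x$ and $\zeta$ vanish. By uniqueness of solutions, $x=(y,0)$ on all of $(0,1]$. Then $y$ is optimal for the one-dimensional objective $g$. So (7)–(9) hold for $g$, with scalar $\zeta$ and with constants independent of $M$ and $\kappa$.

*Step 1, the path crosses the support of $q$.* By (7), $\zeta>0$. By (8), $E>0$, which forces $y>0$. Hence $g''(y)<1$, and $\zeta$ is strictly decreasing in $s$. Using (8) again,
$$
-\dot y=g'(y)-\zeta=\frac{E-\zeta^2/2}\zeta>0 .
$$
Fix $s$ and put $k=1-g''(y(s))\in(0,1/2)$. Since $g''$ is nonincreasing, (7) gives $\zeta(s')\ge\zeta(s)(s/s')^k$ for $s'<s$. By (9), $y(s')\to\infty$ as $s'\to0$. By (8), $E(s)\ge\zeta(s)^2/(2-4k)$, and so $-\dot y(s)\ge k\zeta(s)$.

For small $r$ we have $y(1)<R$. The path thus crosses $[R,R+3]$ monotonically, and during the crossing
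$$
c\le\zeta\le C,\qquad c\le-\dot y\le C, \tag{15}
$$
with constants depending only on $a$ and $R$.

*Step 2, the crossing is unstable.* For bounded scalar $v\in\mathcal X$ and $\epsilon\to0$,
$$
A\big((y,\epsilon v)\big)-A(x)=\frac{\epsilon^2}2\int_0^1\Big[\big(\dot v+(h+q(y))v\big)^2+\zeta\,q'(y)v^2\Big]ds+O(\epsilon^4). \tag{16}
$$
Define $s_1$ by $y(s_1)=R+2+M^{-2}$. Take $v=1$ on $(0,s_1]$, and let $\dot v=-(h+q(y))v$ afterwards. The first term in the integral contributes $h^2s_1$. After a change of variables, the second contributes
$$
\int_R^{R+2+M^{-2}}\frac{s\zeta}{|\dot y|}\,v^2q'(y)\,dy .
$$
By (15), the factor $s\zeta/|\dot y|$ lies between $cs_1$ and $Cs_1$.

The path first crosses $[R+2,R+2+M^{-2}]$, where $q'\le0$. Meanwhile $\log s$ changes by at most $CM^{-2}$, so $v\ge1/2$ there for large $M$. It next crosses the plateau $q=M$, after which $v\le e^{-cM}$. Only then does it reach the region where $q'>0$. The integral in (16) is therefore at most
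$$
s_1\big(h^2-cM+CMe^{-cM}\big).
$$
This is negative for an $M$ depending only on $H$ and $R$. The perturbation lowers $A$ and leaves $ry(1)$ unchanged, which contradicts maximality. The claim follows.

*Step 3, conclusion.* Let $(y_r,z_r)$ be a maximizer. By symmetry so is $(y_r,-z_r)$, while $(y_r,0)$ is not. Hence
$$
I(y_r,0)>I(y_r,z_r)=I(y_r,-z_r),
$$
and these three points tend to $0$ with $r$. So $I$ is not convex in any neighbourhood of $0$. The action of $f_0$ splits over the coordinates, so its rate function satisfies $I_0(y,0)\le I_0(y,z)$ everywhere. Thus $I\ne I_0$ at one of the three points. ∎

## 5. Ramifications

The constant $K$ of [JKL, Lem. 3] is at least of order $dL\sigma^2/\mu^2$. In the optimal exponent, neither $d$ nor $L$ appears.

**Corollary 8 (Optimal failure exponent).**

*(a) Under Assumptions 1 and 2 with $\eta=1/\mu$,*
$$
\limsup_{t\to\infty}\tfrac1t\log\mathbb P\big(f(\theta_t)\ge\delta\big)\le-\frac{\mu\delta}{\sigma^2}\qquad\text{for all }\delta>0. \tag{17}
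$$

*(b) Conversely, let $f$ have a Lipschitz gradient and $\inf f=0$. Suppose SGD satisfies (17) under Gaussian noise, with deterministic positive steps $\eta_t\to0$ such that $\sum_t\eta_t=\infty$. Then $|\nabla f|^2\ge2\mu f$ everywhere.*

*(c) Let $\delta>0$. For every algorithm that makes $t$ adaptive gradient queries under Gaussian noise, some quadratic with Hessian $\mu I_d$ makes its optimality gap at least $\delta$ with probability at least $e^{-\mu\delta t/\sigma^2+o(t)}$.*

*Proof.* Part (a) follows from Lemma 1 and Markov's inequality, as $\beta=\mu/\sigma^2$.

For (b), fix $\theta$ with $f(\theta)>\delta$. Repeat Step 1 of Theorem 5 with $m_\ell=\nabla f(\theta_{\ell-1})-(\theta_{\ell-1}-\theta)$ and $W_\ell\sim N(0,\sigma^2I_d)$. Under $\mathbb Q$,
$$
\theta_\ell-\theta=(1-\eta_\ell)(\theta_{\ell-1}-\theta)+\eta_\ell W_\ell ,
$$
which tends to $0$ in $L^2$. The relative entropy is $t|\nabla f(\theta)|^2/(2\sigma^2)+o(t)$. Comparison with (17) gives $|\nabla f(\theta)|^2\ge2\mu\delta$. Let $\delta\uparrow f(\theta)$.

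Part (c) is the classical two-point argument. Take $f_\pm(\theta)=\frac\mu2|\theta\mp\rho e_1|^2$ with $\mu\rho^2/2=\delta$. The sets $\{f_\pm<\delta\}$ are disjoint, and the answers amount to $t$ independent samples from $N(\pm\mu\rho e_1,\sigma^2I_d)$. By the Neyman-Pearson lemma, one of the two failure probabilities is at least $\mathbb P(N(0,1)\ge\mu\rho\sqrt t/\sigma)$. ∎

Parts (a) and (b) characterize the PL constant of each individual objective through the tails of SGD. Chewi and Stromme (2024) give a characterization in a similar spirit through log-Sobolev constants.

Bounds obtained from the LMGF of the iterates, including [JKL, Thm. 5], have convex rate functions. Call $J$ a *convex bound* if it is a convex rate function for which the upper bound in (1) holds. Under Assumption 3 and with $\eta=1/\mu$, Theorem 5 supplies the convex bound $\mu^2|\theta|^2/(2\sigma^2)$. It gives the exponent $\mu^2\delta/(L\sigma^2)$ for $\{f\ge\delta\}$. In general, no convex bound does better by more than a constant factor.

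**Corollary 9 (The price of convexity).** *There are universal constants $L$ and $C$ such that the following holds for Gaussian noise on $\mathbb R^2$ and every $\eta>1/(2\mu)$.*

*(a) For each $\mu\in(0,1/4]$, there is an objective satisfying Assumptions 1 and 3 for which every convex bound obeys*
$$
\inf_{\{f\ge\delta\}}J\le C\,\frac\mu L\cdot\frac{\mu\delta}{\sigma^2}\qquad\text{for all }\delta\ge1 .
$$

*(b) For $\mu=1/4$, there is an objective satisfying Assumption 1, with non-unique minimizers, whose only convex bound is $J\equiv0$.*

*Proof.* We use a spiral valley; see Karimi et al. (2026) for another spiral-type PL example. On $\mathbb C$ and for $m\in[0,1]$, put
$$
\Phi(\theta)=\theta\,e^{\frac i2\log(1+|\theta|^2)},\qquad f=\tfrac m2(\operatorname{Re}\Phi)^2+\tfrac12(\operatorname{Im}\Phi)^2 .
$$
The map $\Phi$ is a bijection that preserves the modulus. In polar frames, $D\Phi$ is a shear with off-diagonal entry in $[0,1]$, so its singular values lie in $[1/2,2]$. Also $|D^2\Phi|\le C/(1+|\theta|)$. Hence $f$ is $L$-smooth for a universal $L$. It satisfies the PL condition with $\mu=m/4$ if $m>0$, and with $\mu=1/4$ if $m=0$.

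Apply the lower bound of Theorem 5 to shrinking balls. Since $J$ is lower semicontinuous, this gives $J\le I$. By (11), $J(\theta)\le2m^2|\theta|^2/\sigma^2$ on the double spiral $\Phi^{-1}(\mathbb R)$, which contains $0$.

The ray from $0$ through any $\theta\ne0$ meets this spiral at a radius between $|\theta|$ and $e^\pi\sqrt{1+|\theta|^2}$. Convexity along the ray gives
$$
J(\theta)\le2e^\pi m^2|\theta|\sqrt{1+|\theta|^2}\,/\sigma^2 .
$$
For $m=0$ this proves (b). For (a), take $m=4\mu$ and evaluate at $\theta=\Phi^{-1}(i\sqrt{2\delta})$, where $f=\delta$ and $|\theta|^2=2\delta$. ∎

Two questions remain open. The noise in Theorem 4 vanishes at the minimizer, and we do not know whether nondegeneracy there restores an LDP under Assumption 2. Also, the softmax objective of JKL satisfies only a non-uniform PL inequality, and we have not identified its rate function conditional on the iterates staying in a region with a uniform constant.
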